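# The Price of Combining Online Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $K$ algorithms for online linear optimization, the randomized combiner of Bhaskara, Cutkosky, Kumar, and Purohit has expected regret $O(\log K)$ times the best of their monotone regret bounds. We ask for the optimal factor and find that it depends on the shape of the domain. It is $\Theta(\sqrt{\log K})$ on every fixed polytope, but $\Theta(\log K)$ on the disc and on every other domain with a smoothly curved piece. We also find the tight dependence on the number of experts for the simplex, and on the horizon for the high-dimensional ball. All our combiners are deterministic, whereas the best previous deterministic factor was linear in $K$.

## 1 Introduction

In online linear optimization (OLO), a learner repeatedly picks a point $x_t$ in a convex set $X$ and then pays $\langle c_t,x_t\rangle$. Many OLO algorithms have small regret on some class of easy inputs, such as sparse costs or costs that are predicted by hints. One would like a single algorithm that inherits all these guarantees. Running a standard experts algorithm on top of them can add $\sqrt{T\log K}$ to the regret, which erases the benefit.

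Without constraints, Cutkosky [8] showed that parameter-free learners can be combined by adding their responses. With constraints, constant factors are known for combining follow-the-leader with one worst-case algorithm [9, 2]. For that pair, Banerjee, Bhatt, and Yu [2] obtain the factor $e/(e-1)$ and prove a lower bound of $1.43$.

The closest work to ours is the study of many hints by Bhaskara et al. [4, Section 4]. They consider $K$ arbitrary learners with *monotone* regret bounds, meaning bounds that remain valid when the learner is run on any subinterval. By restarting the learners, they match the best bound up to a factor $O(K)$ deterministically, and up to $O(\log K)$ in expectation against an oblivious adversary.

Their argument makes no use of the geometry of $X$. To our knowledge, no factor $o(\log K)$ was known on any nontrivial domain, and no lower bound growing with $K$ was known either. We call the optimal factor the *price of combining*, and ask how it depends on $X$.

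**Our results.** On every domain the price lies between $\sqrt{\log K}$ and $\log K$, up to constants, and both extremes occur.

On a polytope with $N$ vertices we obtain the factor $O(\sqrt{\log K\log N})$, with no dependence on the horizon. This is tight for prediction with $N\le K$ experts. On the Euclidean ball we obtain $O(\sqrt{\log K}+\log T)$. In high dimension, the smaller of this and $\log K$ is optimal.

For long horizons, the factor $\log K$ of [4] cannot be improved even on the two-dimensional disc. Thus the square and the disc, which have the same minimax regret up to constants, have different prices. Curvature is what makes hints useful [10, 3], but it makes combining harder. Theorem 1 gives the formal statements.

Our combiners keep most of their weight on a lazily updated regularized leader and only a small weight on the base learners. The leader is updated only after it has fallen well behind. At such a moment a good base learner must be well ahead of it, and this advantage pays for the update.

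The idea of cancelling regret by mixing in a better action appears in work on abstention [12] and on queried hints [5]. There the action comes with a guarantee for individual rounds. Here the only guarantee is a regret bound for one unknown learner, and the advantage has to be created by choosing when to restart.

## 2 Preliminaries

Let $X\subset\mathbb R^d$ be compact and convex, with more than one point. As in [4], every cost must be *admissible*: $\max_{x,y\in X}\langle c_t,x-y\rangle\le1$. Let $\varphi(c)=\max_{u\in X}\langle -c,u\rangle$. The regret of responses $\vec x$ on an interval $I$ is
$$\mathcal R(\vec x,I)=\sum_{t\in I}\langle c_t,x_t\rangle+\varphi\Big(\sum_{t\in I}c_t\Big).$$
We often use that regret is subadditive when an interval is split, and is at most $1$ on a single round.

The base learners $\mathcal A_1,\dots,\mathcal A_K$ are deterministic and may receive hints, which the combiner also sees. A combiner may start a fresh *run* of any learner in any round. Let $x^{i,a}_t$ be the response in round $t$ of the run of $\mathcal A_i$ started in round $a$. Define
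$$\mathcal S_i=\max_{1\le a\le b\le T}\mathcal R(\vec x^{\,i,a},[a,b]),\qquad \mathcal S_*=\max\{1,\min_i\mathcal S_i\}.$$
Thus $\mathcal S_i$ is the value on $[1,T]$ of the smallest monotone regret bound for $\mathcal A_i$.

For $S\ge1$, consider the least worst-case expected regret of a randomized combiner, over all base learners and oblivious inputs of length $T$ with $\mathcal S_*\le S$. The *price* $P_X(K,S,T)$ is this value divided by $S$. Let $P_X(K,S)=\sup_TP_X(K,S,T)$.

We call $X$ *curved* if $\varphi$ is twice continuously differentiable and not affine along some line segment. Examples include the $\ell_p$ balls with $1<p<\infty$ and $d\ge2$, and the $n\times n$ density matrices with $n\ge2$.

**Theorem 1.** *Let $K\ge2$ and $S\ge1$. The following hold with absolute constants.*

*(a) For every $X$, the price $P_X(K,S)$ is $\Omega(\sqrt{\log K})$ and $O(\log K)$.*

*(b) If $X$ is a polytope with $N$ vertices, then $P_X(K,S)=O(\sqrt{\log K\log N})$. For the simplex with $N$ vertices,*
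$$P_X(K,S)=\Theta\Big(\sqrt{\log K\cdot\log\min\{K,N\}}\Big).$$

*(c) If $X$ is curved, then $P_X(K,S)=\Theta(\log K)$.*

*(d) If $X$ is the Euclidean unit ball and $d\ge T\ge S^3\log_2K$, then*
$$P_X(K,S,T)=\Theta\Big(\min\big\{\log K,\ \sqrt{\log K}+\log T\big\}\Big).$$

*The upper bounds are attained by deterministic combiners that know neither $S$ nor $T$. The upper bound in (d) holds for all $d$ and $T$.*

Throughout, $m=1+\ln K$.

## 3 Combining learners: General domains

All our combiners work in *stages* with thresholds $\gamma=1,2,4,\dots$, following the doubling scheme of [4]. Fix a stage, number its rounds $1,\dots,\tau$, and put $s=\gamma+1$.

A learner is *refuted* once any of its runs started in this stage has accumulated regret above $\gamma$. Let $U_t$ be the set of learners not refuted by the end of round $t$, with $U_0=[K]$. The stage ends when $U_t$ is empty or the input ends. Put
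$$K_t=|U_t|,\qquad \delta_t=1-K_t/K_{t-1},\qquad\delta(I)=\sum_{t\in I}\delta_t.$$
Since $\delta_t\le\sum_{K_t<j\le K_{t-1}}1/j$, we have
$$\delta([1,\tau])\le m.\tag{1}$$

A learner with $\mathcal S_i\le\gamma$ is never refuted. Hence the last threshold is at most $2\mathcal S_*$, and the values of $s$ sum to at most $8\mathcal S_*$. So **regret at most $Fs$ in every stage implies total regret at most $8F\mathcal S_*$**, and it suffices to analyze one stage.

We first merge the base learners into one pooled learner that can be restarted at will. It gives equal weight to all survivors, and places the weight of refuted learners on fresh runs of the survivors. This is a fractional version of the random choice in [4]. The harmonic sum (1) is familiar from uniform metrical task systems [7].

**Lemma 2.** *For each round $a$ of a stage, one can compute online responses $v^a_t\in X$, for $a\le t\le\tau$, such that for all $b\in[a,\tau]$,*
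$$\mathcal R(\vec v^{\,a},[a,b])\le s\big(1+\delta([a,b])\big).$$

*Proof.* Put $w_a=1/K_{a-1}$, and $w_{a'}=1/K_{a'-1}-1/K_{a'-2}$ for $a'>a$. Define
$$v_t^a=\sum_{a'=a}^t w_{a'}\sum_{i\in U_{t-1}}x_t^{i,a'}.$$
The coefficients are nonnegative and sum to one.

The run $(i,a')$ is used only if $i\in U_{a'-1}$, and is then used from round $a'$ through the round in which $i$ is refuted. Its regret on any initial part of this period is at most $\gamma+1=s$. So the regret of $\vec v^{\,a}$ on $[a,b]$ against any fixed point is at most
$$s\sum_{a'=a}^bw_{a'}K_{a'-1}=s\Big(1+\sum_{a'=a+1}^b\delta_{a'-1}\Big).\qquad\square$$

**Theorem 3.** *On every domain, there is a deterministic combiner with regret at most $8(2+\ln K)\mathcal S_*$.*

*Proof.* Play $\vec v^{\,1}$ in each stage, and apply Lemma 2 and (1). $\square$

In particular, the applications of the randomized combiner in [4] extend to adaptive adversaries.

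## 4 Combining learners: Using the geometry

The bound in Lemma 2 charges $s$ for each restart and $sm$ in total for refutations. If the pooled learner has weight only $\lambda$, refutations cost $\lambda sm$. We give the remaining weight to a lazy leader whose regularization costs about $s/\lambda$. Balancing these two terms gives $s\sqrt m$.

### 4.1 The Euclidean ball

We begin with the ball, where a single sequence of restarts suffices.

**Theorem 4.** *On the Euclidean unit ball of any dimension, there is a deterministic combiner with regret at most $8\big(12\sqrt m+3\ln(1+T)\big)\mathcal S_*$.*

Put $\lambda=1/\sqrt m$, $M=9s\sqrt m$, and $\Phi(L)=\sqrt{M^2+\|L\|^2}$. The combiner divides each stage into blocks.

> **Algorithm 1 (one block).** Let $a$ be the first round of the block and $L$ the sum of the earlier costs in the stage.
> 1. Set $y=-L/\Phi(L)$.
> 2. In each round, respond with $(1-\lambda)y+\lambda v_t^a$.
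> 3. Close the block once the fixed point $y$ has regret at least $2s$ on it.

*Proof of Theorem 4.* Consider a block $I$ with total cost $C$. Write
$$\Phi=\Phi(L),\qquad\Phi'=\Phi(L+C),\qquad p=-\langle C,y\rangle,\qquad g=\|C\|-p.$$
Here $g$ is the regret of $y$, so $0\le g\le3s$. Since $|p|\le\|C\|$, we have $g+2p\ge0$. Hence $p\ge-3s/2$ and $\Phi+p\ge M/2$.

Expanding the square gives
$$\Phi'^2=(\Phi+p)^2+g(g+2p).$$
Therefore $\Phi'\ge\Phi+p$, and
$$\Phi'-\Phi-p\le\frac{3s(g+2p)}{2(\Phi+p)}\le\frac{9s^2}{M}+\frac{3sp}{\Phi+p}\le\lambda s+3s\ln\frac{\Phi'}{\Phi}.$$
The last step uses $1-1/x\le\ln x$ with $x=(\Phi+p)/\Phi$.

By Lemma 2, the combiner's cost on the block is at most $-p-\lambda g+\lambda s(1+\delta(I))$. So its cost plus $\Phi'-\Phi$ is at most
$$\lambda(2s-g)+\lambda s\,\delta(I)+3s\ln(\Phi'/\Phi).$$
The first term is nonpositive for a closed block, and at most $2\lambda s$ for the last block. We sum over blocks and use (1), $\Phi(0)=M$, and $\|L\|\le\Phi(L)\le M(1+T)$. The regret of the stage is at most
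$$M+\lambda s(2+m)+3s\ln(1+T)\le s\big(12\sqrt m+3\ln(1+T)\big).\qquad\square$$

### 4.2 Polytopes

On a polytope we can remove the dependence on $T$. We use exponential weights, and let each vertex keep its own sequence of blocks. The weights are then updated asynchronously, so we must also control their normalization. As in the analysis of switching costs by Blum and Burch [6], this is possible because the weights move slowly.

**Theorem 5.** *On a polytope with $N$ vertices, there is a deterministic combiner with regret $O(\mathcal S_*\sqrt{m\ln N})$.*

If $\ln N>m$, Theorem 3 suffices. Otherwise put
$$\varepsilon=\frac1{40}\sqrt{\frac{\ln N}{m}},\qquad\eta=\frac{\varepsilon}{5s},\qquad\lambda=20\varepsilon\le\frac12.$$
Let $u_1,\dots,u_N$ be the vertices, and let $L_t(j)$ be the cost of $u_j$ in the first $t$ rounds of the stage. Define
$$\Phi_t=-\frac1\eta\ln\Big(\frac1N\sum_je^{-\eta L_t(j)}\Big),\qquad p_t(j)=\frac1Ne^{\eta(\Phi_t-L_t(j))}.$$
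Then $p_t$ is a probability vector. Write $\Delta$ for increments over an interval $[a,b]$. The identity $e^{-\eta\Delta\Phi}=\sum_jp_{a-1}(j)e^{-\eta\Delta L(j)}$ gives
$$\min_j\Delta L(j)\le\Delta\Phi\le\max_j\Delta L(j).\tag{2}$$

> **Algorithm 2 (one stage).** Each vertex $j$ opens a block in round $1$. A block of $j$ that starts in round $a$ has *weight* $q=p_{a-1}(j)$. Its *balance* is $r=\Delta\Phi-\Delta L(j)$, taken over its rounds so far. In round $t$:
> 1. Let $a_t(j)$ and $q_t(j)$ be the start and weight of the current block of $j$, and let $Q_t=\sum_jq_t(j)$.
> 2. Respond with
> $$x_t=\Big(\frac1{Q_t}-\lambda\Big)\sum_jq_t(j)\,u_j+\lambda\sum_jq_t(j)\,v_t^{a_t(j)}.$$
> 3. After seeing $c_t$, close every block with $|r|\ge4s$. Its vertex opens a new block in round $t+1$.

*Proof of Theorem 5.* By (2), a balance changes by at most $1$ per round. So $|r|\le5s$ and $\eta|r|\le\varepsilon$ at all times. Within a block of $j$ we have $p_t(j)=qe^{\eta r}$, which gives $Q_t\in[1/2,2]$. Thus $x_t$ is a convex combination of points of $X$.

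Let $W$ be the total weight of the blocks closed during the stage. Put $\mu_t=\Phi_t-\Phi_{t-1}$ and
$$D_t=\sum_{t'\le t}\sum_jq_{t'}(j)\big(\langle c_{t'},u_j\rangle-\mu_{t'}\big),\qquad V=\sum_{t\le\tau}\sum_jq_t(j)\big(\langle c_t,v_t^{a_t(j)}\rangle-\mu_t\big).$$
Then
$$\sum_{t\le\tau}\langle c_t,x_t\rangle-\Phi_\tau=\sum_{t\le\tau}\frac{D_t-D_{t-1}}{Q_t}-\lambda D_\tau+\lambda V.\tag{3}$$
We show that the first term grows with $W$ no faster than the last term decreases.

*The lazy weights.* We have $D_t=-\sum qr$, where the sum is over all blocks begun by round $t$, with their balances as of that round. Telescoping the blocks of each vertex gives
$$\sum q(e^{\eta r}-1)=\sum_j\big(p_t(j)-p_0(j)\big)=0.$$
Consequently,
$$D_t=\sum q\,\psi(r),\qquad\text{where }\ \psi(r)=\frac{e^{\eta r}-1-\eta r}{\eta}\in[0,5s\varepsilon].$$
In particular, $D_t\ge0$.

Split this sum as $D_t=D_t^{\rm c}+D_t^{\rm o}$, according to whether a block is closed or still open after round $t$. The sequence $D^{\rm c}_t$ is nondecreasing and at most $5s\varepsilon W$, while $0\le D^{\rm o}_t\le10s\varepsilon$.

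Closing a block changes $Q_t$ by $q|e^{\eta r}-1|\le2\varepsilon q$. Hence $\sum_t|1/Q_{t+1}-1/Q_t|\le8\varepsilon W$. Applying summation by parts to $D^{\rm o}$, and using $\varepsilon\le1/40$, we obtain
$$\sum_{t\le\tau}\frac{D_t-D_{t-1}}{Q_t}\le10s\varepsilon W+10s\varepsilon(2+8\varepsilon W)\le\lambda s(W+1).\tag{4}$$

*The pooled learners.* Consider a block $I$ of $j$ with final balance $r$. The best vertex on $I$ has cost at most $\Delta\Phi$ by (2), and also at most $\Delta L(j)=\Delta\Phi-r$. By Lemma 2, the pooled learner started with this block has cost at most
$$\Delta\Phi-\frac{|r|+r}{2}+s(1+\delta(I)).$$
We subtract $\Delta\Phi$, multiply by $q$, and sum over all blocks, using
$$\sum q\le W+2,\qquad\sum q\,\delta(I)=\sum_tQ_t\delta_t\le2m,\qquad\sum q|r|\ge4sW.$$
This gives
$$V\le s(2+2m-W)+D_\tau/2.\tag{5}$$

When we substitute (4) and (5) into (3), the terms in $W$ cancel. Since $D_\tau\ge0$, the right side of (3) is at most $\lambda s(3+2m)\le100\varepsilon sm$. Finally, $\Phi_\tau\le\min_jL_\tau(j)+(\ln N)/\eta$. The regret of the stage is therefore at most
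$$\frac{5s\ln N}{\varepsilon}+100\varepsilon sm\le203\,s\sqrt{m\ln N}.\qquad\square$$

## 5 Lower bounds

Our instances are generated by independent uniform signs $\xi_t$ and do not depend on the combiner. A lower bound on expected regret therefore holds for some fixed input.

Call a sequence of points *predictable* if its $t$th term depends only on the signs before round $t$. Each base learner follows a predictable sequence, supplied to it as its hints, so restarts do not affect it. If a construction uses fewer than $K$ learners or $T$ rounds, we repeat learners or append zero costs.

### 5.1 A bound for every domain

As in [4, Section 3.3], we let the hints enumerate sign patterns. We use stopped random walks, so that the learner with the correct pattern does well on every interval.

**Theorem 6.** *Let $k=\lfloor\log_2K\rfloor$. Suppose that an affine map $(f_1,\dots,f_n)$ takes $X$ onto $[-1,1]^n$, where $1\le n\le k$. If $T\ge kS^2$, then $P_X(K,S,T)\ge\sqrt{nk}/120$.*

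*Proof.* Additive constants do not affect regret, so we may use affine costs. Put $b=\lfloor S\rfloor$ and $w=\lfloor k/n\rfloor$. Each coordinate $j$ gets $w$ phases of $b^2$ rounds. In such a phase the cost is $\xi_tf_j/8$ until the sum of the phase's signs reaches $\pm b$, and is zero afterwards. Let $Z$ be the stopped sum.

Each of $2^{nw}\le K$ learners guesses the sign of $Z$ in every phase, and plays a point where $f_j$ is minus its guess. A learner whose guesses are all correct has regret zero on each full phase, and at most $b/2$ on any part of a phase. Hence $\mathcal S_*\le S$.

If the walk takes $\nu$ steps, then $\mathbb EZ^2=\mathbb E\nu$. Also $Z^2+\nu\ge b^2$ always, so $\mathbb EZ^2\ge b^2/2$. Let $Y_j$ be the sum of the $w$ stopped sums for coordinate $j$. Then $\mathbb EY_j^2\ge wb^2/2$ and $\mathbb EY_j^4\le3w^2b^4$. By Hölder's inequality,
$$\mathbb E|Y_j|\ge\frac{(\mathbb EY_j^2)^{3/2}}{(\mathbb EY_j^4)^{1/2}}\ge\frac{b\sqrt w}{5}.$$
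Every combiner has expected cost zero, while the best point has cost $-\sum_j|Y_j|/8$. The expected regret is at least $nb\sqrt w/40\ge S\sqrt{nk}/120$. $\square$

### 5.2 Curved domains

For a factor $\log K$, we need $\Omega(\log K)$ phases that each cost the combiner $\Omega(S)$ and cost some base learner nothing. We first build an instance in which a *reference* sequence has the least possible expected cost and loses $\Theta(S)$ per phase. We then show that two bits of advice per phase recover this loss.

The second step uses a planar walk with orthogonal increments, a device from the lower bound of Abernethy et al. [1].

**Lemma 7.** *Let $s>0$. Consider an instance with $k$ consecutive phases, where phase $i$ has a fixed number $n_i$ of designated "noise rounds", each with a fresh sign $\xi_t$. The instance may halt early, after which all costs are zero. Let $\vec y$ be predictable, and suppose that the following hold up to the halt.*

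*(i) The regret of $\vec y$ is at most $s$ on every interval contained in a phase.*

*(ii) In every noise round of phase $i$, and for every $|\beta|\le s\sqrt{2/n_i}$, one can predictably choose a point of $X$ with cost $\langle c_t,y_t\rangle-\beta\xi_t$.*

*Then there are $4^k$ predictable sequences such that, for every outcome, one of them has regret at most $8s$ on every interval.*

*Proof.* In a phase with $n$ noise rounds, start a walk at $Z=0\in\mathbb R^2$. Before each noise round, choose a unit vector $\omega_t\perp Z$. After the round, add $\xi_t\omega_t$ to $Z$. If the instance halts, continue the walk with unused signs. After $l$ steps, $\|Z\|=\sqrt l$.

For each $g\in\{(\pm1,0),(0,\pm1)\}$, consider the strategy that uses (ii) with $\beta=s\sqrt{2/n}\,\langle g,\omega_t\rangle$ in noise rounds and follows $\vec y$ otherwise. On an interval within the phase, its gain over $\vec y$ is $s\sqrt{2/n}\,\langle g,\Delta Z\rangle$. This is at most $2\sqrt2\,s\le3s$ in absolute value. At the end of the phase some $g$ has $\langle g,Z\rangle\ge\sqrt{n/2}$, so that strategy gains at least $s$ on a completed phase.

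Take one sequence for each choice of $g$ in every phase. The sequence with all the correct choices has regret at most $0$ on completed phases, and at most $4s$ on parts of phases. Any interval, truncated at the halt, consists of completed phases and at most two parts. $\square$

Our reference sequences follow the leader against drift and transverse noise. Related inputs are used for lower bounds in [11, 3, 4]. The additional requirement here is small regret on *every* interval within a phase. In high dimension, this is achieved by giving each noise round its own coordinate.

**Theorem 8.** *Let $X$ be the Euclidean unit ball with $d\ge T$. If an integer $k\ge1$ satisfies $4^k\le K$ and $2^{k+3}S^2\le T$, then $P_X(K,S,T)\ge k/64$.*

*Proof.* Put $s=S/8$, $\sigma=1/8$, $\alpha=\sigma^2/s$, and $n_i=2^i\lceil S^2\rceil$ for $1\le i\le k$. At the start of phase $i$, let $u$ be the unit vector in the direction of the total cost so far. In the first phase, let $u$ be a coordinate vector.

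The phase consists of $n_i$ pairs of rounds. The first round of a pair has cost $\alpha u$. The second is a noise round with cost $\sigma\xi_te_t$, where $e_t$ is an unused coordinate vector. These costs are admissible, and we use at most $T$ rounds and coordinates.

The reference is $y_t=-u$. It minimizes the conditional expected cost in every round, so no combiner has smaller expected regret.

An interval within a phase that has $l\ge2$ noise rounds has total drift $p\ge l\alpha/2$ along $u$. The regret of $\vec y$ on it is
$$\sqrt{p^2+l\sigma^2}-p\le\frac{l\sigma^2}{2p}\le s.$$
For $l\le1$ the regret is at most $\sigma\le s$. This proves (i). Since $s\sqrt{2/n_i}\le\sigma$, the point $-(\beta/\sigma)e_t$ satisfies (ii). Lemma 7 gives base learners with $\mathcal S_*\le S$.

Let $p_i=n_i\alpha\ge2s$, and let $\rho_i$ be the norm of the total cost after phase $i$, with $\rho_0=0$. Then $\rho_i^2=(\rho_{i-1}+p_i)^2+sp_i$. Hence $\rho_i\le\rho_{i-1}+2p_i$, which gives $\rho_i\le4p_i$. The total regret of $\vec y$ is
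$$\sum_{i=1}^k(\rho_i-\rho_{i-1}-p_i)\ge\sum_{i=1}^k\frac{sp_i}{2\rho_i}\ge\frac{ks}{8}=\frac{kS}{64}.\qquad\square$$

In the plane, the noise has only one direction, and some intervals have unusually large fluctuations. To control them we must weaken the noise, so that the $j$th doubling of the total cost yields regret only of order $S/j$. Since the harmonic series diverges, enough doublings still yield $\Omega(S)$ per phase. Appendix A gives the full proof of the resulting theorem.

**Theorem 9.** *If $X$ is curved, then $P_X(K,S)\ge\lfloor\log_4K\rfloor/2560$.*

### 5.3 Proof of Theorem 1

The upper bounds are Theorems 3, 4, and 5.

Every $X$ maps affinely onto $[-1,1]$, so Theorem 6 gives the lower bound in (a). The simplex with $N$ vertices maps affinely onto $[-1,1]^n$ for $n=\lfloor\log_2\min\{K,N\}\rfloor$, which gives (b). Part (c) follows from Theorem 9, together with (a) when $K<4$.

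For (d), Theorem 6 gives $\Omega(\sqrt{\log K})$. Since $T/S^2\ge T^{1/3}$, Theorem 8 gives $\Omega(\min\{\log K,\log T\})$ when $K\ge4$ and $T\ge2^{12}$. In the remaining cases that minimum is $O(1)$. The larger of the two lower bounds has the claimed order. $\square$

**Learners without hints.** For $S\ge3$, the lower bounds in Theorem 1 also hold for base learners that see only costs. Take the instance for $S-2$, which has finitely many possible histories. Perturb its costs by arbitrarily small amounts, keeping them admissible, so that $c_t$ encodes $t$ and the signs up to round $t$. A learner can then compute its hint from the previous cost, except in the first round of a run. This increases $\mathcal S_i$ by at most $2$ and reveals nothing about future signs.

## 6 Conclusions

The price of combining $K$ learners ranges from $\sqrt{\log K}$ on polytopes to $\log K$ on curved sets. In every case where we determined it, randomization improves it by at most a constant factor.

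Two questions remain open. The first is to determine the price on domains that are neither polytopes nor curved in our sense. The second concerns computation: our combiners maintain up to $Kt$ runs in round $t$, and we do not know whether $O(K)$ runs suffice for the same guarantees.

## A Proof of Theorem 9

**Coordinates.** Since $X$ is curved, $\varphi$ has a positive second derivative at some interior point of a segment. After shrinking the segment and rescaling, we obtain vectors $e,e'$ such that $f(\theta)=\varphi(e+\theta e')$ satisfies $1\le f''\le2$ on $[-1,1]$.

Let $y(\theta)\in X$ minimize $\langle e+\theta e',\cdot\rangle$. The affine function $\theta'\mapsto-\langle e+\theta'e',y(\theta)\rangle$ lies below $f$ and touches it at $\theta$. Hence
$$-\langle e',y(\theta)\rangle=f'(\theta)\qquad\text{for }|\theta|<1.\tag{6}$$
Suppose that a sequence of costs sums to $p(e+\theta e')+ze'$, where $p>0$, $|\theta|\le1/2$, and $|z|\le p/2$. By Taylor's theorem, the regret of $y(\theta)$ on this sequence is
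$$p\Big(f\big(\theta+\tfrac zp\big)-f(\theta)-f'(\theta)\tfrac zp\Big)\in\Big[\frac{z^2}{2p},\frac{z^2}{p}\Big].\tag{7}$$

**The instance.** Put $s=S/8$ and $k=\lfloor\log_4K\rfloor$, and assume $k\ge1$. Fix $\sigma>0$ so small that
$$\max_{x,y\in X}\langle\sigma e',x-y\rangle\le\min\{1,s/10\}.$$
Let $J$ be a sufficiently large integer, depending on $s$, $\sigma$, and $k$. The instance has *epochs* $j=J,\dots,2^kJ-1$. Phase $i$ consists of the epochs with $2^{i-1}J\le j<2^iJ$. Define
$$N_j=\Big\lfloor\frac{s\,2^j}{20\sigma^2j}\Big\rfloor,$$
so that $1\le N_j\le2^j$ for large $J$.

To *drift by* a vector means to present it in equal admissible pieces over consecutive rounds. The drift vectors below are bounded, so the number of pieces can be fixed in advance.

The first phase opens with a drift by $2^Je$, during which the reference plays $y(0)$. Set $\theta_J=0$. Epoch $j$ repeats the following $N_j$ times:

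1. Drift by $(2^j/N_j)(e+\theta_je')$.
2. Present one noise round with cost $\sigma\xi_te'$.

The reference plays $y(\theta_j)$ throughout the epoch. Let $z_j$ be $\sigma$ times the sum of the epoch's signs, and put $\theta_{j+1}=\theta_j+z_j/2^{j+1}$. By induction, the total cost before epoch $j$ is $2^j(e+\theta_je')$.

The instance halts as soon as some $\theta_j$ leaves $[-1/2,1/2]$, or the reference has regret above $0.9s$ on an interval within a phase. In every round the reference minimizes the conditional expected cost, so no combiner has smaller expected regret.

**The base learners.** The reference has regret zero on a drift round and at most $s/10$ on a noise round. The halting rule therefore ensures condition (i) of Lemma 7.

By (6) and $f''\ge1$, as $x$ ranges over the segment from $y(\theta_j-1/4)$ to $y(\theta_j+1/4)$, the quantity $\langle e',x-y(\theta_j)\rangle$ takes every value in $[-1/4,1/4]$. So every $|\beta|\le\sigma/4$ is available in condition (ii). For large $J$, each phase has at least $32s^2/\sigma^2$ noise rounds, and (ii) follows. Lemma 7 gives base learners with $\mathcal S_*\le S$ for every outcome.

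**A typical outcome.** Draw all signs in advance, including those after a possible halt. Let $G$ be the event that both of the following hold.

- In every epoch $j$, any $l$ consecutive signs have a sum whose square is at most $4jl$.
- In every phase, $\sum_jz_j^2/2^j\in[s/40,s/20]$.

By Hoeffding's inequality, the first condition fails with probability at most $\sum_{j\ge J}2\cdot4^je^{-2j}$. This tends to zero as $J\to\infty$.

In each phase, the mean of $\sum_jz_j^2/2^j$ is $\sum_j\sigma^2N_j/2^j$. It tends to $(s\ln2)/20$, which lies strictly between $s/40$ and $s/20$. The variance is at most $2\sum_{j\ge J}(s/(20j))^2$, which tends to zero. By Chebyshev's inequality and a union bound over the $k$ phases, $\Pr[G]\ge1/2$ for large $J$.

We claim that the instance does not halt on $G$. First, $z_j^2\le4jN_j\sigma^2\le s2^j$, so $\sum_j|z_j|/2^j\le1/2$ for large $J$. Thus $|\theta_j|\le1/2$ for every $j$, and (7) applies to whole epochs. The regrets of the reference on whole epochs of one phase therefore sum to at most $s/20$.

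Next, consider a part of epoch $j$ with $l\ge2$ noise rounds. Its costs sum to $p(e+\theta_je')+ze'$, where
$$p\ge\frac{(l-1)2^j}{N_j}\ge\frac{10\sigma^2jl}{s},\qquad z^2\le4jl\sigma^2.$$
For $J\ge s/(5\sigma)$ we also have $|z|\le\sigma l\le p/2$. By (7), the reference has regret at most $0.4s$ on this part. If $l\le1$, its regret is at most $s/10$.

Apart from the initial drift, which has zero regret, an interval within a phase consists of whole epochs and at most two parts. Its regret is at most $0.85s$, which proves the claim.

**The regret.** Let $L$ be the total cost before epoch $j$, and let $L'$ be the total cost at its end, or at the halt if that comes first. Since $y(\theta_j)$ minimizes $\langle L,\cdot\rangle$,
$$\langle L'-L,y(\theta_j)\rangle+\varphi(L')-\varphi(L)=\langle L',y(\theta_j)\rangle+\varphi(L')\ge0.$$
The left sides sum to the total regret of the reference, which is therefore always nonnegative.

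On $G$ we have $L'=2^{j+1}(e+\theta_je')+z_je'$, so by (7) the right side is at least $z_j^2/2^{j+2}$. The total regret on $G$ is thus at least $ks/160$. Since $\Pr[G]\ge1/2$, every combiner has expected regret at least $ks/320=kS/2560$. $\square$
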